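# Normality at Corners of Convex State Constraints: Sharp Conditions on the Velocity Set and on Time Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bolza problems with a convex state constraint, a free right end-point and a cost that is Lipschitz in state and velocity. The velocity sets are bounded, Lipschitz in the state and continuous in time, and satisfy the classical inward pointing condition. For autonomous dynamics, Bettiol, Khalil and Vinter obtained the Euler-Lagrange condition in normal form under an extra hypothesis on the initial state. We determine when that hypothesis can be deleted. Fix the initial velocity set $F_0$ and a concave modulus $\omega$ for the time dependence of the data. Normal multipliers exist for all such problems if and only if either $\int_0^1\omega(t)\,dt/t<\infty$, or every linear function with a positive maximum on $F_0$ attains it at only one point. In every remaining case we construct a global minimizer without normal multipliers. The same geometric property characterizes the sets $F_0$ for which local linear $W^{1,1}$ distance estimates hold for all convex constraints satisfying the inward pointing condition.

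*Keywords:* Optimal control, state constraints, normality, distance estimates, counter-examples

## 1. Introduction

We are concerned with the problem

$$(P)\begin{cases}\text{Minimize } J(x):=g(x(0),x(1))+\int_0^1L(t,x(t),\dot x(t))\,dt\\ \text{over } x\in W^{1,1}([0,1];\mathbb R^n)\text{ such that}\\ \dot x(t)\in F(t,x(t))\text{ a.e.},\qquad x(t)\in A\text{ for all }t,\qquad x(0)\in E_0,\end{cases}$$

where $A$ is closed and convex and $E_0$ is closed. An *$F$-trajectory* is an absolutely continuous solution of the inclusion. It is *feasible* if it also meets the other two constraints. A *$W^{1,1}$ local minimizer* minimizes $J$ among the feasible trajectories in some $W^{1,1}$ neighborhood of itself.

Necessary conditions for $(P)$ involve the cost only when they hold in *normal* form, that is, with cost multiplier one. Rampazzo and Vinter [14] derived normality from estimates on the distance to the set of feasible trajectories. For convex $A$, autonomous Lipschitz $F$ and the classical inward pointing condition, a constraint violation of size $\varepsilon$ can be removed by a $W^{1,1}$ correction of order $\varepsilon|\ln\varepsilon|$ [9]. The logarithm is in general unavoidable for trajectories starting at a corner [2]. Building on [4], Bettiol, Khalil and Vinter [7] obtained normal multipliers, for autonomous $F$ and for $L$ measurable in time, under the following hypothesis on the minimizer $\bar x$:

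**(H5)** Either $\bar x(0)$ is an interior point of $A$ or a point near which $\partial A$ is $C^{1,1}$, or the Clarke tangent cone to $E_0\cap A$ at $\bar x(0)$ has non-empty interior.

This excludes an initial state fixed at a corner. The example in [7, Section 6] shows that abnormal multipliers can then appear. It does not show that normal ones disappear: its reference arc minimizes the integrand pointwise, so the zero costate is a normal multiplier for every $E_0$.

Two lines of earlier work suggest that (H5) is sometimes superfluous.

(a) *Regularity in time.* Non-degenerate necessary conditions are known for data that are Lipschitz in time [1], [15], or of bounded variation [13], [6]. Linear $L^\infty$ estimates hold when $F$ is absolutely continuous in time, and can fail when it is only continuous [5]. These results allow non-convex constraints.

(b) *Shape of the velocity set.* The idea that strict convexity can restore a linear $W^{1,1}$ estimate is due to Bettiol, Bressan and Vinter [3], who treat constant velocity sets and conical constraints. See [8] for estimates with $(t,x)$-dependent data and constraints given by functional inequalities.

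We find the exact reach of both ideas for convex constraints. Hypothesis (H5) can be replaced by a Dini condition in the mean at the initial time, which is weaker than both bounded variation and Hölder continuity. It can also be replaced by a one-sided rotundity property of the initial velocity set, for arbitrary convex $A$ and measurable $L$. Our examples show that nothing more is true: *every* compact velocity set without this property, combined with *every* non-Dini modulus, yields a minimizer without normal multipliers. The same failure occurs at every corner of every convex set with interior, for a suitable two-point velocity set.

The penalization argument follows [14] and [7]. Deriving distance estimates from multiplier bounds by Ekeland's principle is a standard device (cf. [12]). The use of the Hamiltonian to control the measure multiplier goes back to [1] and [15]. Our examples develop the zigzag of [2].

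**Notation.** $\mathbb B$ is the closed unit ball and $d_H$ the Hausdorff distance. We write $d_A$, $\pi_A$ and $T_A$ for the distance function, projection and tangent cone of $A$. The limiting normal cone and subdifferential are $N$ and $\partial$ (see [16]), and $\partial L$ refers to $(x,v)$. A *corner* of $A$ is a point at which $N_A$ contains two linearly independent vectors. For an arc $x$ we set

$$\Delta(x):=\max_{t\in[0,1]}d_A(x(t)),\qquad J_L(x):=\int_0^1L(t,x(t),\dot x(t))\,dt .$$

## 2. Main results

Given an arc $\bar x$ in $A$, write $x_0:=\bar x(0)$, $F_0:=F(0,x_0)$ and $\mathcal T:=\{(t,x):t\in[0,1],\ |x-\bar x(t)|\le\delta\}$. We assume, for some $\delta>0$, $c\ge1$ and $k>0$:

**(H1)** $A$ is closed and convex.

**(H2)** On $\mathcal T$, $F$ has non-empty closed values in $c\mathbb B$, is continuous for $d_H$, and is $k$-Lipschitz in $x$.

**(H3)** $\operatorname{co}F(t,x)\cap\operatorname{int}T_A(x)\ne\emptyset$ whenever $(t,x)\in\mathcal T$ and $x\in A$.

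**(H4)** $g$ is Lipschitz on $(x_0+\delta\mathbb B)\times(\bar x(1)+\delta\mathbb B)$. The function $L$ is measurable in $t$, $k$-Lipschitz in $(x,v)$ on $(\bar x(t)+\delta\mathbb B)\times\mathbb R^n$, and bounded on $\mathcal T\times c\mathbb B$.

For autonomous $F$ these are hypotheses (H1)–(H4) of [7], since boundedness of $L$ is arranged by subtracting $L(t,\bar x(t),0)$.

We say that $\bar x$ *has normal multipliers* if the conclusion of [7, Theorem 2.1] holds. That is, there are $p\in W^{1,1}$ and a finite vector measure $\nu$ such that, with $q(t):=p(t)+\nu([0,t])$:

(i) $\int\xi\cdot d\nu\le0$ for every continuous selection $\xi$ of $T_A(\bar x(\cdot))$;

(ii) $\dot p(t)\in\operatorname{co}\{\xi:(\xi,q(t))\in\partial L(t,\bar x(t),\dot{\bar x}(t))+N_{\operatorname{Gr}F(t,\cdot)}(\bar x(t),\dot{\bar x}(t))\}$ a.e.;

(iii) $(p(0),-q(1))\in\partial g(x_0,\bar x(1))+N_{E_0\cap A}(x_0)\times\{0\}$;

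(iv) for a.e. $t$, $\dot{\bar x}(t)$ maximizes $q(t)\cdot v-L(t,\bar x(t),v)$ over $v\in F(t,\bar x(t))$.

Let $H_0(q):=\max_{v\in F_0}q\cdot v$. Call $F_0$ *outwardly rotund* if this maximum is attained at only one point whenever $H_0(q)>0$. This holds when $\operatorname{co}F_0$ is strictly convex. Our first substitute for (H5) is a little more general.

**(R)** If $q\in-N_A(x_0)\setminus\{0\}$ and $u,u'\in F_0$ satisfy $q\cdot u=q\cdot u'=H_0(q)$, then $u-u'$ is orthogonal to $N_A(x_0)$.

By (H3), $H_0>0$ on $-N_A(x_0)\setminus\{0\}$, so (R) holds if $F_0$ is outwardly rotund. It also holds if $x_0$ is not a corner, because every normal is then a multiple of $q$.

For the second substitute, put $t_*:=\min\{1,\delta/(2c)\}$. For $0\le s<t\le t_*$ define

$$e_F(s,t):=\sup d_H(F(s,x),F(t,x)),\qquad e_L(s,t):=\sup|L(s,x,v)-L(t,x,v)|,$$

with suprema over $x\in x_0+\frac\delta2\mathbb B$ and $v\in c\mathbb B$. Set $\Omega_F(t):=\frac1t\int_0^te_F(s,t)\,ds$, and define $\Omega_L$ likewise.

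**(D)** $\displaystyle\int_0^{t_*}\frac{\Omega_F(t)+\Omega_L(t)}{t}\,dt<\infty$.

**Theorem 2.1.** *Let $\bar x$ be a $W^{1,1}$ local minimizer for $(P)$, with $E_0$ any closed set. Assume (H1)–(H4) and either (R) or (D). Then $\bar x$ has normal multipliers.*

A *modulus* is a continuous, concave, non-decreasing function $\omega$ on $[0,1]$ with $\omega(0)=0$. It is *Dini* if $\int_0^1\omega(t)\,dt/t<\infty$. The data *have modulus $\omega$* if $e_F(s,t)$ and $e_L(s,t)$ are at most $\omega(t-s)$.

**Theorem 2.2.** *Let $\omega$ be a modulus which is not Dini. Prescribe either*

(a) *a non-empty compact set $F_0\subset\mathbb R^n$ which is not outwardly rotund, or*

(b) *a closed convex set $A\subset\mathbb R^n$ with non-empty interior, and a corner $x_0$ of $A$.*

*The remaining data can be chosen, with $F\equiv F_0$, $E_0=\{x_0\}$, $g=0$ and $L=L(t,v)$ linear in $v$, so that $(P)$ has a global minimizer $\bar x$ with these properties: (H1)–(H4) hold, the data have modulus $\omega$, and no function $q$ of bounded variation satisfies (iv).*

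*In case (a), $A$ is an intersection of two half-spaces. In case (b), $F_0$ has two points.*

Data with a Dini modulus satisfy (D). The two theorems therefore give the following characterization.

**Corollary 2.3.** *Fix a modulus $\omega$. Consider all problems $(P)$ and $W^{1,1}$ local minimizers for which (H1)–(H4) hold and the data have modulus $\omega$.*

(a) *Those with a given $F_0$ all have normal multipliers if and only if $F_0$ is outwardly rotund or $\omega$ is Dini.*

(b) *Those with a given $A$ (with non-empty interior) and a given $x_0\in A$ all have normal multipliers if and only if $x_0$ is not a corner or $\omega$ is Dini.*

**Remark 2.4.** (a) Bounded variation implies (D). Suppose $e_L(s,t)\le V(t)-V(s)$ with $V$ non-decreasing, and put $\overline V(t):=\frac1t\int_0^tV$. Then $\Omega_L(t)/t\le(V(t)-\overline V(t))/t=\overline V'(t)$ a.e., so

$$\int_0^{t_*}\frac{\Omega_L(t)}t\,dt\le V(t_*)-V(0).\tag{1}$$

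The same argument applies to $F$.

(b) Condition (R) does not require inward vectors tangent to the velocity set, as used in [11]. For instance, it covers the unit disc at the vertex of any acute angle.

(c) Corollary 2.3 fixes one of $F_0$ and $A$ and lets the other vary. We do not claim that (R) is necessary for each individual pair $(F_0,A)$.

## 3. Distance estimates

Theorem 2.1 rests on the following estimates, in which the initial state is not moved. Put

$$D(\varepsilon):=1+\int_\varepsilon^{t_*}\frac{\Omega_L(t)}t\,dt\qquad(0<\varepsilon\le t_*).$$

**Theorem 3.1.** *Let $\bar x$ be a $c$-Lipschitz arc in $A$, and assume (H1)–(H4). In each case below there are $\vartheta,K>0$ with the following property. Given an $F$-trajectory $\hat x$ with*

$$\hat x(0)\in A,\qquad\|\hat x-\bar x\|_\infty\le\vartheta,\qquad\varepsilon:=\Delta(\hat x)>0,$$

*there is an $F$-trajectory $x$ in $A$ with $x(0)=\hat x(0)$ which satisfies the stated bounds.*

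(a) *If (R) holds:* $\ \|\dot x-\dot{\hat x}\|_{L^1}\le K\varepsilon$.

(b) *If $\int_0^{t_*}\Omega_F(t)\,dt/t<\infty$:*

$$\|x-\hat x\|_\infty\le K\varepsilon,\qquad\|\dot x-\dot{\hat x}\|_{L^1}\le K\varepsilon|\ln\varepsilon|,\qquad J(x)\le J(\hat x)+K\varepsilon D(\varepsilon).$$

The examples provide matching lower bounds.

**Theorem 3.2.** *For each problem constructed in Theorem 2.2 there are $c_0>0$ and, for small $\varepsilon>0$, $F$-trajectories $\hat x_\varepsilon$ from $x_0$ such that $\Delta(\hat x_\varepsilon)\le\varepsilon$, $\hat x_\varepsilon\to\bar x$ in $W^{1,1}$ as $\varepsilon\to0$, and every feasible $x$ satisfies*

$$\|\dot x-\dot{\hat x}_\varepsilon\|_{L^1}\ge c_0\,\varepsilon|\ln\varepsilon|,\qquad J(x)\ge J(\hat x_\varepsilon)+c_0\,\varepsilon\int_\varepsilon^1\frac{\omega(t)}t\,dt .$$

**Corollary 3.3.** *Under (H1)–(H3):*

(a) *The linear $W^{1,1}$ estimate of Theorem 3.1(a) holds for all data with a given $F_0$ if and only if $F_0$ is outwardly rotund.*

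(b) *The linear $L^\infty$ estimate of Theorem 3.1(b) holds, in all dimensions, for all data in which $F$ has a given modulus $\omega$ if and only if $\omega$ is Dini.*

**Proof.** Only necessity in (b) needs comment. Take a planar example from Theorem 2.2. In $\mathbb R^3$ use the constraint $A\times\mathbb R$ and the velocity sets $\{(v,L(t,v)):v\in F_0\}$, which have modulus $\omega$ and satisfy (H2), (H3). For a trajectory from $(x_0,0)$, the third coordinate at time $1$ is $J$. The second bound of Theorem 3.2 then excludes a linear $L^\infty$ estimate. □

## 4. Proof of Theorem 2.1

**Step 1.** We use the following case of [16, Theorem 10.3.1]. Let $Z$ be a $W^{1,1}$ local minimizer of $\tilde g(X(0),X(1))$ subject to $\dot X\in G(t,X)$, $h(t,X(t))\le0$ and $X(0)\in\tilde E$, with $\tilde E$ closed. Assume that, near $Z$:

- $\tilde g$ is Lipschitz;
- $G$ has non-empty closed values, is measurable in $t$ and is uniformly Lipschitz in $X$;
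- $h$ is continuous, and is convex and uniformly Lipschitz in $X$.

Then there are $\lambda\ge0$, $P\in W^{1,1}$ and a measure $\tilde\mu\ge0$, not all zero, and a measurable $\Gamma(t)\in\partial_Xh(t,Z(t))$, with the following properties. The measure $\tilde\mu$ is supported where $h(t,Z(t))=0$. With $Q(t):=P(t)+\int_{[0,t]}\Gamma\,d\tilde\mu$,

$$\dot P\in\operatorname{co}\{\xi:(\xi,Q)\in N_{\operatorname{Gr}G(t,\cdot)}(Z,\dot Z)\}\ \text{ and }\ Q\cdot\dot Z=\max_{V\in G(t,Z)}Q\cdot V\quad\text{a.e.},$$

$$(P(0),-Q(1))\in\lambda\,\partial\tilde g(Z(0),Z(1))+N_{\tilde E}(Z(0))\times\{0\}.$$

**Lemma 4.1.** *Assume (H1), (H2). Let $g_0$ and $L_0,L_1$ satisfy the conditions on $g$ and $L$ in (H4), with any constants. Let $E$ be closed, $K,K'\ge0$, $\beta\in\mathbb R$, and let $\hat x$ be a continuous arc. Suppose that $\|z-\bar x\|_\infty<\delta$ and that $z$ is a $W^{1,1}$ local minimizer of*

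$$g_0(x(0),x(1))+J_{L_0}(x)+(J_{L_1}(x)-\beta)^++K\Delta(x)+K'\|x-\hat x\|_\infty$$

*among $F$-trajectories with $x(0)\in E$. Then there exist $\theta\in[0,1]$, $p\in W^{1,1}$, a measurable $\gamma(t)\in\partial d_A(z(t))$, a measure $\mu\ge0$ of mass $K$ supported where $d_A(z(t))=\Delta(z)$, and a vector measure $\zeta$ of total variation at most $K'$, such that*

$$\tilde q(t):=p(t)+\int_{[0,t]}\gamma\,d\mu+\zeta([0,t])$$

*satisfies, along $z$,*

$$\dot p\in\operatorname{co}\{\xi:(\xi,\tilde q)\in\partial L_0+\theta\,\partial L_1+N_{\operatorname{Gr}F(t,\cdot)}\}\ \text{ a.e.},\qquad(p(0),-\tilde q(1))\in\partial g_0+N_E\times\{0\}.$$

*Moreover $\dot z(t)$ maximizes $\tilde q(t)\cdot v-(L_0+\theta L_1)(t,z(t),v)$ over $F(t,z(t))$ for a.e. $t$.*

**Proof.** Use the state $X=(x,y,y',w_0,w_1)$, with dynamics

$$\dot x\in F(t,x),\qquad\dot y=\dot y'=0,\qquad\dot w_i\ge L_i(t,x,\dot x),$$

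and $\tilde E=E\times\mathbb R^2\times\{(0,0)\}$. Take

$$h=\max\{d_A(x)-y,\ |x-\hat x(t)|-y'\},\qquad\tilde g=g_0+w_0(1)+(w_1(1)-\beta)^++Ky(1)+K'y'(1).$$

The arc $z$, with $y=\Delta(z)$, $y'=\|z-\hat x\|_\infty$ and $\dot w_i=L_i$, is a local minimizer. By the formula for the subdifferential of a maximum,

$$\Gamma=\alpha\,(\gamma,-1,0,0,0)+(1-\alpha)(\gamma',0,-1,0,0)$$

for measurable $\alpha\in[0,1]$, $\gamma\in\partial d_A(z)$ and $\gamma'\in\mathbb B$. Here $\alpha$ vanishes where the first term of $h$ is inactive.

The last four components of $P$ are constant. Transversality gives $\int\alpha\,d\tilde\mu=\lambda K$ and $\int(1-\alpha)\,d\tilde\mu=\lambda K'$. If $\lambda=0$, then $\tilde\mu=0$ and $P(1)=0$. Since $G$ is Lipschitz, $|\dot P|\le\text{const}\,|P|$, so $P=0$, which is excluded. We may thus take $\lambda=1$.

The costates of $w_0$ and $w_1$ are then $-1$ and $-\theta$, with $\theta\in[0,1]$. Put $\mu=\alpha\tilde\mu$ and $\zeta=(1-\alpha)\gamma'\tilde\mu$. The adjoint inclusion follows from the normal cone intersection rule, which applies because $L_0,L_1$ are Lipschitz. The other assertions are read off directly. □

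**Step 2.** Let $\hat x$ be an $F$-trajectory with $\hat x(0)\in E_0\cap A$, close to $\bar x$ in $W^{1,1}$. Note that $\Delta(\hat x)\le\|\hat x-\bar x\|_\infty$. Under (R), apply Theorem 3.1(a) and the Lipschitz continuity of $J$ in $W^{1,1}$. Under (D), apply Theorem 3.1(b), in which $D$ is bounded. If $\Delta(\hat x)=0$, take $x=\hat x$. In all cases we obtain a feasible $x$, close to $\bar x$ in $W^{1,1}$, with

$$J(\bar x)\le J(x)\le J(\hat x)+K\Delta(\hat x),$$

where $K$ does not depend on $\hat x$.

Thus $\bar x$ locally minimizes $J+K\Delta$. Apply Lemma 4.1 with $g_0=g$, $L_0=L$, $L_1=0$, $K'=0$ and $E=E_0\cap A$, and set $d\nu=\gamma\,d\mu$. This gives (ii)–(iv). Condition (i) holds because $\partial d_A(\bar x(t))\subset N_A(\bar x(t))$. □

## 5. Proof of Theorem 3.1

Steps 1–4 bound the measure multiplier along trajectories that violate the constraint. Step 5 converts these bounds into distance estimates.

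**Step 1. Uniform inward directions.**

**Lemma 5.1.** *There are $\rho>0$ and $r\in(0,\delta/2]$ such that, for each $t$ and each $x\in\bar x(t)+r\mathbb B$, some $v\in\operatorname{co}F(t,x)$ satisfies $\xi\cdot v\le-\rho$ for all unit vectors $\xi\in N_A(y)$ with $y\in A\cap(\bar x(t)+r\mathbb B)$.*

**Proof.** Otherwise the assertion fails for $\rho=r=1/i$ at points $(t_i,x_i)$, which we may assume converge to some $(t,\bar x(t))$. Take $v$ as in (H3) at this point, and $v_i\in\operatorname{co}F(t_i,x_i)$ with $v_i\to v$. There are $y_i\to\bar x(t)$ and unit vectors $\xi_i\in N_A(y_i)$ with $\xi_i\cdot v_i>-1/i$. A cluster point $\xi$ is a unit vector in $N_A(\bar x(t))$ with $\xi\cdot v\ge0$. This contradicts $v\in\operatorname{int}T_A(\bar x(t))$. □

**Step 2. Bounds away from the initial time.** Put $c_1:=(k+2)^2+c+\sup_{\mathcal T\times c\mathbb B}|L|$. Call $(z,p,\mu,\Lambda,\eta)$ an *extremal* if it has the following three properties.

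**(E1)** $z$ is an $F$-trajectory with $z(0)\in A$, $\Delta(z)>0$ and $\|z-\bar x\|_\infty\le r/2$. The finite measure $\mu\ge0$ is supported where $d_A(z(t))=\Delta(z)$. On that set we write $\gamma(t):=\nabla d_A(z(t))$.

**(E2)** $p\in W^{1,1}$, and $q(t):=p(t)+\int_{[0,t]}\gamma\,d\mu$ satisfies $|q(1)|\le1$ and $|\dot p|\le c_1(1+|q|)$ a.e.

**(E3)** $\eta\in[0,1]$. On $\mathcal T\times c\mathbb B$, the function $\Lambda$ is measurable in $t$, bounded by $c_1$ and $c_1$-Lipschitz in $(x,v)$. For a.e. $t$ and all $v\in F(t,z(t))$,

$$q(t)\cdot\dot z(t)-\Lambda(t,z(t),\dot z(t))\ge q(t)\cdot v-\Lambda(t,z(t),v)-2c\eta .$$

Below, $C$ denotes constants that do not depend on the extremal.

The function $\gamma$ is continuous on $\operatorname{supp}\mu$, and $\gamma(t)$ is a unit normal to $A$ at $\pi_A(z(t))$. Since $z(0)\in A$, we have $\operatorname{supp}\mu\subset[\Delta(z)/c,1]$. Convexity of $d_A$ gives

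$$\gamma(t)\cdot(z(t)-z(s))\ge0\qquad(t\in\operatorname{supp}\mu,\ s\in[0,1]).\tag{2}$$

Set $m(t):=1+\mu((t,1])$, a non-increasing, right-continuous function. By (E2) and Gronwall's inequality applied backward from $1$,

$$|q(t)|\le Cm(t)\ \text{ for all }t,\qquad|\dot p(t)|\le Cm(t)\ \text{ a.e.}\tag{3}$$

By (E3),

$$q(t)\cdot\dot z(t)\ge\max_{v\in F(t,z(t))}q(t)\cdot v-C\quad\text{a.e.}\tag{4}$$

Let $0<\tau<\min\{1,r/(2c)\}$ and $0\le t\le b\le\min\{t+\tau,1\}$. Take $x\in\bar x(t)+r\mathbb B$ and the corresponding $v$ from Lemma 5.1. For $s\in[t,b]$ we have $|\pi_A(z(s))-\bar x(t)|\le|z(s)-\bar x(t)|\le r$. Hence

$$q(t)\cdot v=q(b)\cdot v-\int_t^b\dot p\cdot v\,ds-\int_{(t,b]}\gamma\cdot v\,d\mu\ \ge\ -Cm(b)-C\tau m(t)+\rho\,(m(t)-m(b)),$$

with $C$ independent of $\tau$. For small $\tau$ it follows that

$$\max_{v\in F(t,x)}q(t)\cdot v\ge\tfrac\rho2m(t)-Cm(b).\tag{5}$$

Now let $0\le a<t\le b\le\min\{a+\tau,1\}$. Integration by parts and (2) give

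$$q(t)\cdot(z(t)-z(a))\ge\int_a^t\big[q\cdot\dot z+\dot p\cdot(z-z(a))\big]\,ds .$$

By (3)–(5), the integrand is at least $(\frac\rho2-C\tau)m(s)-Cm(b)$. We can therefore fix $\tau$ so that

$$q(t)\cdot\frac{z(t)-z(a)}{t-a}\ge\frac{\rho}{4(t-a)}\int_a^tm(s)\,ds-Cm(b).\tag{6}$$

For $t=b$ the left side is at most $Cm(b)$. Since $m$ is non-increasing, $m(\frac{a+b}2)\le Cm(b)$. Start from $m(1)=1$ and repeatedly replace $b$ by $b-\frac12\min\{b,\tau\}$. This shows that

$$m(\sigma)\le C_\sigma\quad\text{for each }\sigma\in(0,1],\tag{7}$$

with $C_\sigma$ independent of the extremal.

**Step 3. A bound under (R).**

**Lemma 5.2.** *Under (R) there are $r_0\in(0,r/2]$ and $C$ such that $m(0)\le C$ for every extremal with $\|z-\bar x\|_\infty\le r_0$.*

**Proof.** We first show that the following holds for small $r_0$. Suppose $\|z-\bar x\|_\infty\le r_0$, $t\in\operatorname{supp}\mu$, $t\le r_0$ and $m(t-)\ge1/r_0$. Then

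$$\gamma(t)\cdot u>-\rho/8\quad\text{for every }u\in F_0\text{ with }q(t-)\cdot u=H_0(q(t-)).\tag{8}$$

If not, there are extremals with $z_i\to\bar x$ uniformly, times $t_i\to0$ in $\operatorname{supp}\mu_i$ with $M_i:=m_i(t_i-)\to\infty$, and vectors $u_i$ violating (8). Let $w_i$ be a cluster point of $(z_i(t_i)-z_i(s))/(t_i-s)$ as $s\uparrow t_i$. Continuity of $F$, (2) and (4) give

$$w_i\in\operatorname{co}F(t_i,z_i(t_i)),\qquad\gamma_i(t_i)\cdot w_i\ge0,\qquad q_i(t_i-)\cdot w_i\ge\max_{v\in F(t_i,z_i(t_i))}q_i(t_i-)\cdot v-C .$$

Let $U$ be the set of unit vectors in $N_A(x_0)$. Along a subsequence,

$$u_i\to u\in F_0,\qquad w_i\to w\in\operatorname{co}F_0,\qquad\gamma_i(t_i)\to\xi\in U,\qquad q_i(t_i-)/M_i\to\bar q .$$

Then $\bar q\cdot u=\bar q\cdot w=H_0(\bar q)$ and $\xi\cdot(w-u)\ge\rho/8$.

To locate $\bar q$, fix $\sigma\in(0,1]$. For large $i$, (3) and (7) give

$$\Big|q_i(t_i-)+\int_{[t_i,\sigma]}\gamma_i\,d\mu_i\Big|\le CC_\sigma+C\sigma M_i,\qquad0\le M_i-\mu_i([t_i,\sigma])\le C_\sigma .$$

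Since $N_A$ has closed graph, the vectors $\gamma_i(s)$ in this integral are uniformly close to $U$ when $\sigma$ is small and $i$ is large. Divide by $M_i$, let $i\to\infty$, and then let $\sigma\to0$. We obtain $-\bar q\in\operatorname{co}U$, and $\operatorname{co}U\subset N_A(x_0)\setminus\{0\}$ by (H3). The vector $w$ is a convex combination of maximizers of $\bar q\cdot v$ over $F_0$, so (R) gives $\xi\cdot(w-u)=0$. This contradiction proves (8).

Using (3), decrease $r_0$ so that $r_0\le\tau$ and $c\int_0^{r_0}|\dot p|\le\frac\rho8m(0)$ for every extremal. Put $M:=\max\{1/r_0,C_{r_0}\}$. We may suppose $m(0)>M$. Then $b:=\min\{t:m(t)\le M\}$ lies in $(0,r_0]$, and $m(t-)\ge M$ on $(0,b]$. Define

$$\Psi(t):=H_0(q(t))+c\int_0^t|\dot p|\,ds+\frac\rho8\,\mu([0,t]).$$

For each $t\in(0,b]$ we claim that $\Psi(s)\ge\Psi(t-)$ for all $s\ge t$ close to $t$. Indeed, take $u\in F_0$ maximizing $q(t-)\cdot u$. Then

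$$H_0(q(s))-H_0(q(t-))\ge u\cdot(q(s)-q(t-))\ge-c\int_t^s|\dot p|+\int_{[t,s]}\gamma\cdot u\,d\mu .$$

For $s$ near $t$, the last integral vanishes if $t\notin\operatorname{supp}\mu$. Otherwise it is at least $-\frac\rho8\mu([t,s])$, by (8) and continuity of $\gamma$. This proves the claim. Similarly $\Psi\ge\Psi(0)$ near $0$, since $0\notin\operatorname{supp}\mu$.

If the set $\{s\in[0,b]:\Psi(s)<\Psi(0)\}$ were non-empty, its infimum $t>0$ would satisfy $\Psi(t-)\ge\Psi(0)$, contradicting the claim. So $\Psi(0)\le\Psi(b)$. Using (5) at $(t,x)=(0,x_0)$, we conclude that

$$\tfrac\rho2m(0)-CM\le H_0(q(0))=\Psi(0)\le\Psi(b)\le CM+\tfrac\rho4m(0).\qquad\square$$

**Step 4. A bound from regularity in time.**

**Lemma 5.3.** *If $\int_0^{t_*}\Omega_F(t)\,dt/t<\infty$, then every extremal satisfies*

$$m(t)\le C\Big(1+\int_t^\tau\frac{\Omega_\Lambda(s)+\eta}{s}\,ds\Big)\qquad(0<t\le\tau).$$

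**Proof.** Write $\Lambda[t]:=\Lambda(t,z(t),\dot z(t))$ and

$$W(t):=q(t)\cdot(z(t)-z(0))-\int_0^t\Lambda[s]\,ds .$$

We show that $W(t)/t$ is almost increasing, by testing (E3) against all earlier velocities. Note that $z(t)\in x_0+\frac\delta2\mathbb B$ on $[0,\tau]$.

Fix $t\le\tau$ at which (E3) holds. For a.e. $s<t$ there is $v\in F(t,z(t))$ with $|v-\dot z(s)|\le e_F(s,t)+kct$. Inserting this $v$ in (E3) and using (3), we get

$$q(t)\cdot\dot z(t)-\Lambda[t]\ge q(t)\cdot\dot z(s)-\Lambda[s]-e_\Lambda(s,t)-2c\eta-C\,(e_F(s,t)+t)\,m(t).$$

Averaging over $s\in(0,t)$ gives

$$q(t)\cdot\dot z(t)-\Lambda[t]\ge\frac{W(t)}t-\Omega_\Lambda(t)-2c\eta-C\,(\Omega_F(t)+t)\,m(t).$$

By (2) and (3), $dW\ge\big(q\cdot\dot z-\Lambda[t]-Ct\,m(t)\big)\,dt$ as measures. Hence, on $(0,\tau]$,

$$d\Big(\frac{W(t)}t\Big)\ge-\Big[\frac{\Omega_\Lambda(t)+2c\eta}t+C\Big(1+\frac{\Omega_F(t)}t\Big)m(t)\Big]dt .$$

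By (3) and (7), $W(\tau)/\tau\le C$. By (6) with $a=0$ and $b=\tau$, $W(t)/t\ge\frac\rho4m(t)-C$. Integrating over $(t,\tau]$, we obtain

$$m(t)\le C\Big(1+\int_t^\tau\frac{\Omega_\Lambda(s)+\eta}s\,ds\Big)+C\int_t^\tau\Big(1+\frac{\Omega_F(s)}s\Big)m(s)\,ds .$$

The first term on the right is non-increasing in $t$, and the kernel is integrable on $(0,\tau)$. Gronwall's inequality finishes the proof. □

**Step 5. The estimates.** The $F$-trajectories with graph in $\mathcal T$ and initial state $\hat x(0)$ form a complete metric space under $\|\dot x-\dot y\|_{L^1}$. Let $\Phi\ge0$ be continuous on this space, and let $\eta>0$. Ekeland's principle [10] gives $z$ such that

$$\Phi(z)+\eta\|\dot z-\dot{\hat x}\|_{L^1}\le\Phi(\hat x),\qquad z\text{ minimizes }\Phi(x)+\eta\|\dot x-\dot z\|_{L^1}.\tag{9}$$

We shall apply Lemma 4.1 to $z$ with $g_0=0$, $E=\{\hat x(0)\}$ and $L_0=\eta|v-\dot z(t)|$. In both applications $\eta\le1$, $K'\le1$, and $L_1$ is $L$ times a factor in $[0,1]$. If $\Delta(z)>0$ and $\|z-\bar x\|_\infty\le r/2$, the lemma yields an extremal with

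$$\mu([0,1])=K,\qquad q(t)=\tilde q(t)-\zeta([0,t]),\qquad\Lambda=\theta L_1-\zeta([0,t])\cdot v.\tag{10}$$

Indeed, (E3) follows from the maximum condition. Property (E2) follows from $\tilde q(1)=0$ and the bound $|\xi|\le k|\xi'|$ for $(\xi,\xi')\in N_{\operatorname{Gr}F(t,\cdot)}$.

*Proof of (a).* Take $K$ larger than the constant of Lemma 5.2, and $\vartheta=r_0/(1+K)$. Use (9) with $\Phi=K\Delta$ and $\eta=1$. Then $\|\dot z-\dot{\hat x}\|_{L^1}\le K\varepsilon$. As $\varepsilon\le\vartheta$, also $\|z-\bar x\|_\infty\le r_0$. If $\Delta(z)>0$, then (10) contradicts Lemma 5.2. So $x=z$ has the required properties.

*Proof of (b).* Since $\Omega_L$ is bounded,

$$D(\varepsilon/N)\le D(\varepsilon)+C\ln N\qquad(N\ge1).\tag{11}$$

We first show how to halve the violation, for a constant $K$ chosen below. Suppose that

$$\Delta(\hat x)\le\varepsilon,\qquad0<\varepsilon\le\min\{\tau,1/3\},\qquad\|\hat x-\bar x\|_\infty+K\varepsilon\le r/2.\tag{12}$$

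Use (9) with $\eta=1/|\ln\varepsilon|$ and

$$\Phi(x)=K\max\{\Delta(x),\varepsilon/2\}+\|x-\hat x\|_\infty+\frac{(J_L(x)-J_L(\hat x))^+}{D(\varepsilon)} .$$

Since $\Phi(\hat x)\le K\varepsilon$,

$$\|z-\hat x\|_\infty+\frac{\|\dot z-\dot{\hat x}\|_{L^1}}{|\ln\varepsilon|}+\frac{(J_L(z)-J_L(\hat x))^+}{D(\varepsilon)}\le\frac{K\varepsilon}2 .\tag{13}$$

Suppose $\Delta(z)>\varepsilon/2$. The first term of $\Phi$ equals $K\Delta$ near $z$, so we obtain an extremal (10) with $L_1=L/D(\varepsilon)$. Its measure vanishes on $[0,\varepsilon/(2c)]$, and

$$e_\Lambda(s,t)\le e_L(s,t)/D(\varepsilon)+c\,|\zeta|((s,t]).$$

Lemma 5.3, (1) and (11) then give

$$K\le m\Big(\frac\varepsilon{2c}\Big)\le C\Big(1+\frac{D(\varepsilon/(2c))}{D(\varepsilon)}+c+\frac{\ln(2c/\varepsilon)}{|\ln\varepsilon|}\Big)\le C',$$

where $C'$ is independent of $K$, $\varepsilon$ and $\hat x$. Fix $K>C'$. Then $\Delta(z)\le\varepsilon/2$, and by (13) the pair $(z,\varepsilon/2)$ again satisfies (12).

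Choose $\vartheta$ so small that (12) holds initially, and iterate with $\varepsilon_j=2^{-j}\varepsilon$. Using (11),

$$\sum_j\varepsilon_j=2\varepsilon,\qquad\sum_j\varepsilon_j|\ln\varepsilon_j|\le C\varepsilon|\ln\varepsilon|,\qquad\sum_j\varepsilon_jD(\varepsilon_j)\le C\varepsilon D(\varepsilon).$$

By (13), the iterates converge in $W^{1,1}$ to an $F$-trajectory $x$ with $\Delta(x)=0$ and $x(0)=\hat x(0)$. Summing (13) gives the three bounds with a larger $K$. The change in $g$ is controlled by $\|x-\hat x\|_\infty$. □

## 6. The examples

We prove Theorems 2.2 and 3.2 together. The minimizer visits two opposite walls alternately as $t\downarrow0$. Since $F_0$ need not be convex, it may be impossible to slide along a wall. Each visit therefore takes place on a Cantor set of times adapted to $\omega$.

**Step 1. Reduction to the plane.** Take $x_0=0$, after a translation in case (b). We shall find vectors $u,w,f$ and concave functions $b_\pm$ on $[0,1]$ such that

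$$u\pm4w\in F_0,\qquad f\cdot u=0,\qquad f\cdot w=1,\qquad t/2\le b_\pm(t)\le t,$$

and such that, with $B:=\{(t,y):0\le t\le1,\ -b_-(t)\le y\le b_+(t)\}$:

**(M1)** $tu+yw\in A$ for all $(t,y)\in B$;

**(M2)** every feasible trajectory satisfies $(t,f\cdot x(t))\in B$ for all $t$;

**(M3)** $u\in\operatorname{int}T_A(x)$ for all $x\in A$ near $\{tu+yw:(t,y)\in B\}$.

*Case (a).* There are $\xi$ and distinct $u_\pm\in F_0$ with $\xi\cdot u_\pm=H_0(\xi)=1$. Put $u=(u_++u_-)/2$ and $w=(u_+-u_-)/8$. These are linearly independent, so a suitable $f$ exists. Let

$$A=\{x:|f\cdot x|\le\xi\cdot x\},\qquad b_\pm(t)=t .$$

Then (M1) is clear. Property (M2) holds because $\xi\cdot x(t)\le t$ along every trajectory from $0$. Property (M3) holds because $u$ is interior to the cone $A$.

*Case (b).* Take independent $\xi_1,\xi_2\in N_A(0)$, a vector $w$ with $\xi_1\cdot w>0>\xi_2\cdot w$, and $u\in\operatorname{int}T_A(0)$. The line $u+\mathbb Rw$ meets $T_A(0)$ in a bounded segment whose relative interior lies in $\operatorname{int}T_A(0)$. Moving $u$ to the midpoint and rescaling $w$, we may assume that the segment is $u+[-1,1]w$. The vectors $u,w$ are independent, since $\xi_1\cdot u$ and $\xi_2\cdot u$ are both negative.

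We have $u\in\operatorname{int}T_A(x)$ for all $x\in A$ in some open ball about $0$. Multiply $u$ and $w$ by a common small factor so that $u\pm w$ lie in this ball and $u\pm w/2\in A$. Choose $f$, let $F_0=\{u\pm4w\}$, and define $b_\pm$ by

$$[-b_-(t),b_+(t)]=\{y:tu+yw\in A\}.$$

Convexity of $A$ and $A\subset T_A(0)$ give the stated properties of $b_\pm$. Properties (M1)–(M3) follow, since every trajectory from $0$ has the form $tu+y(t)w$.

**Step 2. The Lagrangian.** For $k\ge1$ let $t_k=4^{-k}$, $I_k=[t_k,2t_k]$ and $s_k=(-1)^k$. (In this section $k$ is an index.)

**Lemma 6.1.** *There are a compact null set $Z_k\subset I_k$, containing the end-points of $I_k$, and a measure $\mu_k\ge0$ on $Z_k$ of mass $\omega(t_k)$, such that $\mu_k(I)\le4\omega(|I|)$ for every interval $I\subset[0,1]$.*

**Proof.** Since $\omega$ is concave and not Dini, it is positive on $(0,1]$, and $\omega(h)/h\to\infty$ as $h\downarrow0$. Put $l_0=t_k$. By concavity and continuity we can choose $l_{j+1}\in(0,l_j/2]$ with $\omega(l_{j+1})=\omega(l_j)/2$.

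Starting from $I_k$, replace each interval of length $l_j$ by its two end intervals of length $l_{j+1}$. The limit set $Z_k$ is null, because $2^jl_j=\omega(l_0)\,l_j/\omega(l_j)\to0$. Let $\mu_k$ be the non-atomic measure giving mass $\omega(l_j)$ to each interval of generation $j$.

If $l_{j+1}\le|I|\le l_j$, then $I$ meets the interiors of at most two intervals of generation $j$. So $\mu_k(I)\le2\omega(l_j)\le4\omega(|I|)$. The case $|I|\ge l_0$ is immediate. □

Define

$$\ell(t):=-\sum_{k\ge1}s_k\,\mu_k([t,1]),\qquad L(t,v):=\kappa\,\ell(t)\,f\cdot v,\qquad\kappa:=\frac1{9c|f|},$$

where $c\ge1$ is such that $F_0\subset c\mathbb B$. At $t=0$ the series converges by the alternating series test.

An interval $[s,t]$ meets at most two of the $I_k$ without containing them. Those that it contains contribute an alternating sum of monotone terms, each at most $\omega(t-s)$. Hence $|\ell(t)-\ell(s)|\le9\,\omega(t-s)$, and the data have modulus $\omega$.

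For a trajectory $x$ from $0$, integrate by parts on $[t,1]$ and let $t\downarrow0$. Since $\ell(1)=0$ and $|x(t)|\le ct$, we get the absolutely convergent expansion

$$J(x)=-\kappa\sum_{k\ge1}\int s_k\,f\cdot x(t)\,d\mu_k(t).\tag{14}$$

**Step 3. The trajectories.** Let $\psi_0=b_+$ on $I_k$ for even $k$, and $\psi_0=-b_-$ on $I_k$ for odd $k$. Put $\psi_0(0)=\psi_0(1)=0$, and interpolate linearly elsewhere. The graph of $\psi_0$ lies in the convex set $B$.

Concavity and $t/2\le b_\pm\le t$ give $0\le b_\pm'\le1$ a.e. on $[0,1/2]$. On $[t_k/2,t_k]$ the slope of $\psi_0$ is at most $3$ in absolute value, and on $[1/2,1]$ it is at most $1$. So $\psi_0$ is $3$-Lipschitz. For $\varepsilon>0$ let

$$\psi_\varepsilon(t):=\psi_0(t)\big(1+\min\{\varepsilon/t,\ 1/4\}\big).$$

Since $|\psi_0(t)|\le t$, this function is $4$-Lipschitz and $|\psi_\varepsilon-\psi_0|\le\varepsilon$. Moreover, on $I_k$,

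$$s_k(\psi_\varepsilon-\psi_0)\ge0\ \text{ for all }k,\qquad s_k(\psi_\varepsilon-\psi_0)\ge\varepsilon/2\ \text{ if }t_k\ge4\varepsilon.\tag{15}$$

The set

$$Z:=\{0\}\cup\{(8/9)^j:j\ge0\}\cup\bigcup_kZ_k$$

is closed and null. Call the components $(\alpha,\beta)$ of $[0,1]\setminus Z$ *gaps*. Each satisfies $\beta-\alpha\le\alpha/8$.

For $\varepsilon\ge0$, let $y_\varepsilon=\psi_\varepsilon$ on $Z$. On each gap, join the end values using slopes $\pm4$ and at most one switch. Take the convex such function if $\psi_0(\alpha)\ge0$, and the concave one otherwise. Since $Z$ is null and $\psi_\varepsilon$ is Lipschitz, $y_\varepsilon$ is the integral of these slopes. Thus

$$x_\varepsilon(t):=tu+y_\varepsilon(t)w$$

is an $F$-trajectory from $0$. We write $\bar x$ for the trajectory with $\varepsilon=0$.

We claim that

$$-b_--\varepsilon\le y_\varepsilon\le b_++\varepsilon .\tag{16}$$

This holds on $Z$. On a gap with $\psi_0(\alpha)\ge0$, the upper bound holds because $y_\varepsilon$ is convex and $b_+$ is concave. The lower bound holds because $y_\varepsilon(t)\ge-4(\beta-\alpha)\ge-\alpha/2\ge-b_-(t)$. The other gaps are symmetric.

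By (16) and (M1), $\bar x$ is feasible and $\Delta(x_\varepsilon)\le\varepsilon|w|$. By (M3), hypotheses (H1)–(H4) hold for small $\delta$. On each gap the switching time of $y_\varepsilon$ tends to that of $y_0$, so $x_\varepsilon\to\bar x$ in $W^{1,1}$ by dominated convergence.

**Step 4. Proof of Theorem 2.2.** By (M2), every feasible $x$ satisfies

$$s_k\,f\cdot x\le s_k\psi_0=s_k\,f\cdot\bar x\quad\text{on }Z_k.\tag{17}$$

By (14), $\bar x$ is a global minimizer.

Suppose that $q$ satisfies (iv). Comparing the velocities $u+4w$ and $u-4w$ gives

$$(q(t)\cdot w-\kappa\ell(t))\,\dot y_0(t)\ge0\quad\text{a.e.}$$

On each gap $\ell$ is constant, and both slopes of $y_0$ occur because $\psi_0$ is $3$-Lipschitz. So the value of $\kappa\ell$ on a gap lies between the infimum and the supremum of $q\cdot w$ there.

The gaps contained in $I_k$ are dense in $I_k$, and the continuous function $\ell$ has oscillation $\omega(t_k)$ on $I_k$. Hence $q\cdot w$ has oscillation at least $\kappa\,\omega(t_k)$ on $I_k$. The intervals $I_k$ are disjoint, and

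$$\sum_{k=1}^N\omega(t_k)\ge\frac1{\ln4}\int_{t_{N+1}}^{1/4}\frac{\omega(t)}t\,dt\longrightarrow\infty .\tag{18}$$

Therefore $q$ is not of bounded variation. □

**Step 5. Proof of Theorem 3.2.** For small $\varepsilon$, let $N$ be the largest index with $t_N\ge4\varepsilon$, and let $x$ be feasible. By (15) and (17), $s_k\,f\cdot(x_\varepsilon-x)$ is non-negative on every $Z_k$, and is at least $\varepsilon/2$ there when $k\le N$.

Evaluating at $t_1,\dots,t_N$, where the signs $s_k$ alternate, we find

$$|f|\,\|\dot x_\varepsilon-\dot x\|_{L^1}\ge(N-1)\,\varepsilon .$$

By (14) and (18),

$$J(x)-J(x_\varepsilon)\ge\frac{\kappa\varepsilon}2\sum_{k=1}^N\omega(t_k)\ge\frac{\kappa\varepsilon}{2\ln4}\int_{4\varepsilon}^{1/4}\frac{\omega(t)}t\,dt .$$

Here $N\sim|\ln\varepsilon|/\ln4$. The last integral diverges as $\varepsilon\to0$, and it changes by a bounded amount when its limits are multiplied by constants. The trajectories $\hat x_\varepsilon:=x_{\varepsilon/|w|}$ therefore have all the asserted properties. □
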